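\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{Agreeing on a Target in Two-defender Security Games with Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Agreeing on a Target in Security Games with Schedules}
\institute{}
\maketitle

\begin{abstract}
An equilibrium between two defenders settles which target is left exposed. We ask how much the defenders must tell each other to agree on that target. We use the model of Song, Ling and Fang, with coverage-independent payoffs and schedules closed under subsets. The schedules are public, and each defender's ranking of the $T$ targets is private.
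For every set of schedules, the number of bits needed by a deterministic protocol equals the monotone formula depth of an associated partial Boolean function. Up to a factor $O(\log T)$, this is also the length of the shortest public negotiation that works for strategic defenders, even if it uses lotteries. Without schedules, $O(\log T)$ bits or rounds suffice.
With schedules, cooperative and strategic defenders can be exponentially far apart. Fix $\eps>0$ and let a deviating defender lose a factor $1+\eps$ of its resources. Cooperative defenders can then always agree in $O(\log T)$ bits by making random proposals. Yet there are games with schedules of constant size in which deterministic protocols need $\Theta(T)$ bits and public negotiations need $\Omega(T/\log T)$ rounds. For exact equilibria, even randomized protocols need $\Omega(T/\log^2T)$ bits on some patrolling networks with four layers.
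These bounds concern the target. Agreeing on equilibrium coverage as well costs $\Theta(T)$ bits even without schedules.
\end{abstract}

\section{Introduction}
Security games with several defenders describe agencies that guard the same targets but disagree about which of them matter most \cite{lou,gan18,gan22}. Song, Ling and Fang \cite{slf} studied such games with \textit{schedules}, where one resource protects many targets at once. They proved that two defenders always have a Nash-Stackelberg equilibrium (NSE) when subsets of schedules are schedules, and that one can be found in polynomial time. By these two measures, such schedules do no harm.

Their algorithm is run by someone who knows the priorities of both agencies. Often nobody does. The agencies then have to talk, and what matters to them is which target ends up being attacked. This raises a question that, as far as we know, has not been studied: \textit{how long must two defenders talk in order to agree on an equilibrium target, and do schedules make the conversation longer?}

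We show that they can make it exponentially longer. For two defenders with public, subset-closed schedules, we characterize the deterministic cost of every game as a monotone formula depth. The cost is logarithmic without schedules and can be linear with them, even for approximate equilibria. Randomness removes this obstacle for approximate equilibria if the defenders follow instructions: it is enough for each to propose a few targets drawn from a minimax strategy of the attacker. We then prove that no such shortcut is available when the defenders negotiate strategically and in public. Schedules therefore create an exponential cost of self-interest that is absent without them. Finally, we show that exact equilibria can be expensive even with randomness, although they are cheap on the corridor networks used in the experiments of \cite{slf}.

\section{Background and Related Work}
Consider the patrolling application of \cite{slf}, in which a local and a federal agency send patrols through a layered network. Both know the map and the size of each force. Neither knows how the other ranks the neighborhoods. Each agency will refuse to leave a neighborhood exposed if it can guarantee a better result by acting alone. Some neighborhood is acceptable to both, and they can find it by disclosing everything they would accept. We would like to know when much less is enough.

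The closest work is \cite{slf}, whose appendix characterizes the NSE targets of two defenders. Lemma~\ref{lem:targets} below extends that characterization to approximate equilibria. The NSE concept is due to Gan et al.~\cite{gan18}. Later work treats coordination mechanisms \cite{gan22} and robustness \cite{mutzari} in games without schedules. The existence theorem of \cite{slf} is akin to Gurvich's theorem on tight game forms, for which Gurvich and Naumova \cite{gurvich} give oracle algorithms. Without schedules, our problem resembles the choice of an arbitrator by vetoes or shortlists \cite{clippel}. These papers do not bound the communication needed for agreement.

Communication bounds for equilibria of games in normal form appear in \cite{hart,babichenko,goosrub}. Fadel and Segal \cite{fadel} introduced the communication cost of selfishness, and exponential separations are known for mechanisms with payments \cite{rstwz}. Our setting has no payments, and the mechanism may choose any equilibrium target.

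Our tools come from circuit complexity. Theorem~\ref{thm:depth} identifies our problem with a game of Karchmer and Wigderson \cite{kw} and uses their argument. Theorem~\ref{thm:det} uses Razborov's rank method \cite{razrank} in the form developed by Pitassi and Robere \cite{pr17,pr18} and de Rezende et al.~\cite{derezende}, together with a technique of Alekhnovich and Razborov \cite{ar}. Linear lower bounds on monotone depth are known from \cite{pr17}. Here we need one that arises from few small schedules and survives approximation. Theorem~\ref{thm:randlb} builds on the bound for matchings of Raz and Wigderson \cite{rw}, which by itself would give $\Omega(\sqrt T)$. The idea of routing such a reduction through a sparse network is taken from \cite{goospit,goosrub}.

\section{Nash-Stackelberg Equilibrium with Private Preferences}
There are two defenders, one attacker and $T\ge2$ targets. We write $-i$ for the defender other than $i$. For $A\subseteq[T]$, we write $\overline A$ for its complement and $\one_A$ for its indicator vector.

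Defender $i$ has a finite nonempty set of schedules $\mathcal S^i\subset\mathbb R^T_+$. Throughout, we assume that subsets of schedules are schedules (SSAS). That is, the set $V^i$ of attainable coverage consists of the nonnegative vectors that are dominated by a convex combination of $\mathcal S^i$. We call $\Gamma=(V^1,V^2)$ a \textit{system}. The defenders choose $v^i\in V^i$, and the attacker picks a target minimizing $v^1+v^2$. Payoffs depend only on that target. Defender $i$ has a strict ranking $\succ_i$, where $j\succ_i t$ means that it would rather see $j$ attacked than $t$. We put $U^i_t=\{j: j\succ_i t\}$.

\begin{definition}[$\eps$-NSE]
Let $\eps\ge0$. A profile $(v^1,v^2,t)$ is an $\eps$-NSE if (i) $t$ minimizes $v^1+v^2$, and (ii) no defender $i$ has a coverage $\widehat v^i\in V^i/(1+\eps)$ such that every minimizer of $\widehat v^i+v^{-i}$ lies in $U^i_t$. In that case $t$ is an \emph{$\eps$-NSE target}.
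\end{definition}
For $\eps=0$ this is the NSE of \cite{slf}. For $\eps>0$, a defender pays for a change of plan with a fraction of its resources. Every NSE is an $\eps$-NSE, so $\eps$-NSE targets exist by \cite{slf}.

The system is public, and each defender knows its own ranking. We measure the cost of agreement in three ways. In the first two, the defenders follow instructions.

\begin{definition}[Communication Cost]
$D_\eps(\Gamma)$ is the least worst-case number of bits exchanged by a deterministic protocol whose transcript determines an $\eps$-NSE target for every pair of rankings. $R_\eps(\Gamma)$ is the same quantity for protocols with public coins that succeed with probability at least $2/3$ on every pair.
\end{definition}

\begin{definition}[Negotiation Length]
A \emph{negotiation} has a fixed number of rounds. In each round both defenders announce a bit simultaneously, and then a finite lottery, which may depend on the history, is drawn. Everything is public, and a fixed rule maps the final history to a target. The negotiation is \emph{$\eps$-sound} if, for every pair of utility functions on $[T]$ without ties, the resulting game has some mixed Nash equilibrium that selects an $\eps$-NSE target with probability at least $2/3$. $N_\eps(\Gamma)$ is the least number of rounds of an $\eps$-sound negotiation.
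\end{definition}
Soundness is a weak requirement, which strengthens our lower bounds. One good equilibrium is enough, and its strategies may depend on both utility functions. Alternating moves are a special case, since the rules may ignore a bit.

Our examples give both defenders the same schedules, up to scale.
\begin{definition}[Shared System]
Let $\mathcal F$ be a family of sets with union $[T]$, and let $r_1,r_2>0$ be \emph{budgets}. The shared system has $\mathcal S^i=\{r_i\one_F:F\in\mathcal F\}$. It is \emph{unscheduled} if $\mathcal F$ consists of the singletons. It is a \emph{layered network} if the targets are the vertices of a layered graph and $\mathcal F$ consists of the paths from its first layer to its last.
\end{definition}

\section{Analysis and Algorithms}
Table~\ref{tab} collects our bounds. Proofs that are not given in this section are in the appendix.

\begin{table}[t]
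\centering
\caption{The cost of agreeing on a target. Constants in the third row depend on $\eps$.}
\label{tab}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lccc}
\hline
System & $D_\eps$ & $R_\eps$ & $N_\eps$\\
\hline
Unscheduled, $\eps\ge0$ & $O(\log T)$ & $O(\log T)$ & $O(\log T)$\\
Corridor network, $\eps\ge0$ & $O(\log^2T)$ & $O(\log^2T)$ & $O(\log^2T)$\\
Worst case, fixed $\eps>0$ & $\Theta(T)$ & $O(\log T)$ & $\Omega(T/\log T)$\\
Worst case, $\eps=0$ & $\Theta(T)$ & $\Omega(T/\log^2T)$ & $\Omega(T/\log T)$\\
\hline
\end{tabular}
\end{table}

As in \cite{slf}, let $M^i(A)=\max_{v\in V^i}\min_{j\in A}v(j)$, with $M^i(\emptyset)=\infty$. In a shared system $M^i(A)=r_i/c(A)$, where $c(A)$ is the least total weight of a fractional cover of $A$ by members of $\mathcal F$.

\begin{definition}[Forcible and Acceptable Sets]
Fix $\eps\ge0$. A set $A$ is \emph{forcible} for defender $i$ if
\begin{equation}\label{eq:force}
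M^i(\overline A)>(1+\eps)\,M^{-i}(A).
\end{equation}
List the targets in decreasing order of $\succ_i$. The \emph{acceptable set} $P^i$ is the shortest prefix of this list that is forcible for $i$.
\end{definition}
If $A$ is forcible, defender $i$ can push the attack into $A$ by covering everything else. Supersets of forcible sets are forcible, $[T]$ is forcible, and $\emptyset$ is not. Note that defender $i$ can compute $P^i$ without knowing $\succ_{-i}$.

\begin{lemma}\label{lem:targets}
The set of $\eps$-NSE targets is $P^1\cap P^2$.
\end{lemma}
Thus the $\eps$-NSE targets are exactly the agreements that neither defender can be sure of beating on its own. Since defender 1 can send $P^1$, we always have $D_\eps(\Gamma)\le T+\lceil\log_2T\rceil$.

\begin{example}\label{ex:plain}
Take the unscheduled system with $T=2n+1$, $r_1=r_2=1$ and $\eps=0$. Then $M^i(A)=1/|A|$, and $P^i$ consists of the first $n+1$ targets on the list of defender $i$. The defenders can find a common one by taking turns to strike out their least preferred remaining target, but this takes $2n$ turns.
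\end{example}

\subsection{Protocols, Formulas and Negotiations}
A \textit{monotone formula} is a binary tree with AND and OR gates whose leaves are labeled by targets. It is evaluated on a set $A$ by making a leaf true when its label lies in $A$. It \textit{separates} $\Gamma$ if it is true on every set forcible for defender 1 and false on the complement of every set forcible for defender 2.

A separating formula is an agenda for the conversation. Starting at the root, defender 1 picks the branch at each OR gate and defender 2 picks the branch at each AND gate. The leaf they reach is the agreed target. No deterministic protocol does better than the best agenda.

\begin{theorem}\label{thm:depth}
For every system $\Gamma$ and every $\eps\ge0$, $D_\eps(\Gamma)$ equals the least depth of a monotone formula that separates $\Gamma$.
\end{theorem}

\begin{remark}
Every nonconstant monotone function $f$ of subsets of $[T]$ occurs for $\eps=0$. Give defender 1 the single schedule $(1-\frac1{2T})\one_{[T]}$, and give defender 2 the schedules $\one_Z$ with $f(Z)=0$. Then $M^2(A)\ge1$ if $f(A)=0$. If $f(A)=1$, every schedule of defender 2 misses an element of $A$, so $M^2(A)\le1-1/T$. Hence a formula separates this system exactly when it computes $f$. The construction may use exponentially many schedules, whereas our lower bounds use polynomially many.
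\end{remark}

An agenda also works for strategic defenders. A negotiation has further tools, namely lotteries, simultaneous moves and mixed strategies. Together they save at most a logarithmic factor.

\begin{theorem}\label{thm:neg}
For every system $\Gamma$ and every $\eps\ge0$,
\[
N_\eps(\Gamma)\le D_\eps(\Gamma)\le O\big(N_\eps(\Gamma)\log T\big),
\]
where the implied constant is absolute.
\end{theorem}
The reason is that a sound negotiation must handle opposed preferences. It therefore lets each defender secure its acceptable set with probability $2/3$ against \textit{any} behavior of the other. By comparing these two guarantees round by round, the defenders can steer the lotteries deterministically to a target that both accept.

\subsection{Agreement by Random Proposals}
Defenders who follow instructions can make much better use of randomness. Defender $i$ should propose those of its acceptable targets that the other defender has trouble covering. By the minimax theorem, there is a distribution $y^i$ on $P^i$ with
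\begin{equation}\label{eq:dual}
\max_{v\in V^{-i}}\ y^i\cdot v=M^{-i}(P^i).
\end{equation}
This is the optimal strategy of an attacker who is confined to $P^i$ and faces defender $-i$ alone. It can be read from the dual of the \textsc{MaximinCov} linear program of \cite{slf}.

\begin{algorithm}[t]
\caption{Random proposals}
\label{alg}
\begin{algorithmic}
\STATE Each defender $i$ privately computes $P^i$ and a distribution $y^i$ satisfying \eqref{eq:dual}
\LOOP
\STATE Each defender $i$ independently draws $t^i\sim y^i$ and announces it
\STATE Each defender $i$ announces whether $t^{-i}\in P^i$
\IF{some proposal is accepted}
\RETURN an accepted proposal
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rand}
For every system $\Gamma$ and every $\eps>0$, Algorithm~\ref{alg} returns only $\eps$-NSE targets, and it stops within $\lceil1/\eps\rceil$ iterations with probability at least $3/4$. Hence $R_\eps(\Gamma)=O(\lceil1/\eps\rceil\log T)$.
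\end{theorem}
\begin{proof}
An accepted proposal lies in $P^1\cap P^2$. If some $P^i$ equals $[T]$, the first iteration succeeds. Otherwise both numbers $M^i(\overline{P^i})$ are finite, and they are positive by \eqref{eq:force}. By SSAS, $V^{-i}$ contains the vector that equals $M^{-i}(\overline{P^{-i}})$ on $\overline{P^{-i}}$ and zero elsewhere. Substituting it into \eqref{eq:dual} shows that the proposal of defender $i$ is rejected with probability at most $M^{-i}(P^i)/M^{-i}(\overline{P^{-i}})$. By \eqref{eq:force}, both proposals are rejected with probability at most
\[
\frac{M^2(P^1)}{M^2(\overline{P^2})}\cdot\frac{M^1(P^2)}{M^1(\overline{P^1})}
=\frac{M^2(P^1)}{M^1(\overline{P^1})}\cdot\frac{M^1(P^2)}{M^2(\overline{P^2})}<\frac1{(1+\eps)^2}.
\]
For $k=\lceil1/\eps\rceil$ we have $(1+\eps)^{2k}\ge(1+k\eps)^2\ge4$. \done
\end{proof}
The bound on the number of proposals does not depend on the targets or the schedules. The strict inequality also holds at $\eps=0$, where it recovers the existence theorem of \cite{slf}.

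\subsection{Schedules that Make Agreement Expensive}
Our lower bounds start from a pigeonhole problem. Let $\mathcal F$ be a family of sets with union $X$, and let $a>b\ge1$. In $\textsc{Miss}(\mathcal F,a,b)$, one party holds a set $A$ of $a$ elements of $X$, no two of which lie in a common member of $\mathcal F$. The other holds a union $Z$ of $b$ members of $\mathcal F$. They must find an element of $A\setminus Z$.

\begin{lemma}\label{lem:miss}
Suppose $a>(1+\eps)^2b$. Let $X'$ be a disjoint copy of $X$, and consider the family $\{F\cup\{x'\}:F\in\mathcal F,\ x'\in X'\}$ on the targets $X\cup X'$. There are budgets for which the shared system $\Gamma$ has $D_\eps(\Gamma)$ and $R_\eps(\Gamma)$ at least the deterministic and the randomized communication complexity of $\textsc{Miss}(\mathcal F,a,b)$, respectively.
\end{lemma}

If $a\ge2b$, then half the elements of $A$ are valid answers. The main step in the next theorem is that finding one deterministically can still take linearly many bits.

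\begin{theorem}\label{thm:det}
Fix $\eps\ge0$. There are shared systems $\Gamma$ with arbitrarily large $T$ and with $O(T^2)$ schedules, each covering $O(1)$ targets, such that
\[
D_\eps(\Gamma)=\Theta(T)\qquad\text{and}\qquad N_\eps(\Gamma)=\Omega(T/\log T).
\]
The implied constants depend only on $\eps$, and the two budgets may differ.
\end{theorem}
For fixed $\eps>0$, the same systems have $R_\eps(\Gamma)=O(\log T)$ by Theorem~\ref{thm:rand}. So Algorithm~\ref{alg} can be neither derandomized nor turned into a sound negotiation without an exponential increase in length. Its dependence on $\eps$ is also needed.

\begin{theorem}\label{thm:randlb}
(i) For every sufficiently small $\eps>0$, there is a shared system with $T=O(\eps^{-2})$ and $R_\eps(\Gamma)=\Omega(1/\eps)$.
(ii) There are layered networks with four layers, arbitrarily large $T$ and suitable budgets for which $R_0(\Gamma)=\Omega(T/\log^2T)$.
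\end{theorem}
By (i), the worst-case bound of Theorem~\ref{thm:rand} is optimal up to the factor $\log T$.

\subsection{Exploiting Structure in the Schedules}
A \textit{corridor network} is a layered network with targets $(\ell,y)\in[L]\times[w]$ in which a patrol changes its position $y$ by at most one between consecutive layers. These are the patrolling instances of \cite{slf}, with the source and sink not counted as targets. Their geometry permits a binary search.

\begin{theorem}\label{thm:easy}
For all budgets and all $\eps\ge0$, the quantities $D_\eps$, $R_\eps$ and $N_\eps$ are $O(\log T)$ in unscheduled systems and $O(\log^2T)$ in corridor networks.
\end{theorem}

\subsection{Efficiency and Coverage}
So far the defenders have only had to name some equilibrium target. Two stronger demands are expensive even without schedules, so they hide the effect that we have measured. As in \cite{slf}, an NSE target is \textit{efficient} if no target is preferred to it by both defenders.

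\begin{proposition}\label{prop:more}
Consider the tasks of (i) naming an efficient NSE target, and (ii) naming a target $t$ while each defender $i$ privately outputs $v^i$, so that $(v^1,v^2,t)$ is an NSE. In every system, both can be done deterministically with $O(T)$ bits. In Example~\ref{ex:plain}, both require $\Omega(T)$ bits, even with public coins and success probability $2/3$.
\end{proposition}

\section{Conclusion}
For two defenders under SSAS, schedules preserve the existence and the efficient computation of equilibria, but they can raise the cost of agreeing on the attacked target from logarithmic to linear. For approximate equilibria, random proposals avoid this cost when the defenders cooperate, and no public negotiation avoids it when they do not.
Our bounds are asymptotic, and the schedule size in Theorem~\ref{thm:det} is a large constant. We leave open the remaining logarithmic gaps, the case of more than two defenders, and whether a mediator who can keep secrets shortens negotiations.

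\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:targets}}
\begin{proof}
Fix $t$ and write $U^i=U^i_t$. Since $U^i$ is the prefix that ends just before $t$, we have $t\in P^i$ if and only if $U^i$ is not forcible for $i$.

Suppose $U^i$ is forcible. Then it is nonempty, and any $v^{-i}$ is at most $M^{-i}(U^i)$ on some target of $U^i$. Let defender $i$ deviate to the coverage that equals $M^i(\overline{U^i})/(1+\eps)$ on $\overline{U^i}$ and zero on $U^i$. By \eqref{eq:force}, all minimizers now lie in $U^i$. So $t$ is not an $\eps$-NSE target.

Suppose neither $U^i$ is forcible. For each $i$, let $v^{-i}$ equal $M^{-i}(U^i)$ on $U^i$ and zero elsewhere. Then $t$ has no coverage, so it is a minimizer. If $U^i=\emptyset$, defender $i$ cannot gain. Otherwise, any deviation by $i$ leaves some target of $\overline{U^i}$ with total coverage at most $M^i(\overline{U^i})/(1+\eps)\le M^{-i}(U^i)$. Every target of $U^i$ has at least this much, so some minimizer lies outside $U^i$. Hence $(v^1,v^2,t)$ is an $\eps$-NSE. \done
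\end{proof}

\subsection{Proof of Theorem~\ref{thm:depth}}
\begin{proof}
We follow \cite{kw}. A separating formula is true on $P^1$ and false on $\overline{P^2}$. At an OR gate, defender 1 selects a child that is true on $P^1$. At an AND gate, defender 2 selects a child that is false on $\overline{P^2}$. Each choice costs one bit and preserves both properties, so the leaf reached lies in $P^1\cap P^2$. In fact, this rule guarantees defender $i$ a leaf in $P^i$ however the other defender moves.

Conversely, take a protocol tree. Delete the nodes that no input reaches and contract nodes with one child. Label the nodes of defender 1 by OR, those of defender 2 by AND, and the leaves by their outputs. The pairs of rankings that reach a node form a nonempty product set $Q^1\times Q^2$. We claim that the subformula at that node is true on $P^1$ for every ranking in $Q^1$, and false on $\overline{P^2}$ for every ranking in $Q^2$. At a leaf this is Lemma~\ref{lem:targets}. The children of an OR gate partition $Q^1$ and share $Q^2$, so the claim passes from them to the gate. AND gates are symmetric.

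Every set $A$ that is forcible for $i$ contains $P^i$ for a ranking that lists $A$ first. By monotonicity, the formula at the root separates $\Gamma$. \done
\end{proof}

Threshold functions of $m$ variables have monotone formulas of depth $O(\log m)$ \cite{aks,valiant}. Announcing a cardinality and walking down such a formula as above gives the following known fact.
\begin{lemma}\label{lem:larger}
If two parties hold $X,Y\subseteq[m]$ with $|X|>|Y|$, they can find an element of $X\setminus Y$ deterministically with $O(\log m)$ bits.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:neg}}
\begin{proof}
View an optimal separating formula as a game of perfect information with $D_\eps(\Gamma)$ rounds. Backward induction gives a pure Nash equilibrium. Defender $i$ has a strategy that guarantees a target in $P^i$, so the equilibrium target is at least as good for $i$ as some member of $P^i$. Since $P^i$ is a prefix, the equilibrium target lies in it. This proves the first inequality.

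Now take an $\eps$-sound negotiation with $d$ rounds. If $d=0$, its fixed target gives $D_\eps=0$. If $d>T$, the claim follows from $D_\eps\le2T$. So assume $1\le d\le T$.

For $C\subseteq[T]$ and a history $h$ of complete rounds, let $\val_h(C)$ be the value of the zero-sum continuation game in which defender 1 maximizes the probability of a target in $C$. For a pair of bits $\beta$, let $\val_{h\beta}(C)$ be the expectation of $\val_{h'}(C)$ over the history $h'$ produced by the lottery that follows $\beta$. Since histories are public, $\val_h(C)$ is the value of the $2\times2$ matrix game with entries $\val_{h\beta}(C)$.

\smallskip\noindent\textit{The gap at the root.}
Give defender 1 the utility $u(t)=\one_C(t)+\eta t/T$, where $0<\eta<1$, and give defender 2 the utility $-u$. This game is zero-sum, so every equilibrium pays defender 1 an amount within $\eta$ of $\val_\emptyset(C)$. If $C$ is forcible for defender 1, all $\eps$-NSE targets for these utilities lie in $C$ by Lemma~\ref{lem:targets}. Soundness and $\eta\to0$ then give $\val_\emptyset(C)\ge2/3$. In the same way, $\val_\emptyset(C)\le1/3$ if $\overline C$ is forcible for defender 2. For the actual rankings, define
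\[
\mathrm{gap}(h)=\val_h(P^1)-\val_h(\overline{P^2}).
\]
Then $\mathrm{gap}(\emptyset)\ge1/3$. A final history with positive gap selects a target in $P^1\cap P^2$, so it suffices to find one.

\smallskip\noindent\textit{Descending one round.}
Let $\delta=1/(10d)$ and $K=T/\delta^2$. For each $h$ and $\beta$, fix in advance a list $h_1,\dots,h_K$ of successor histories such that
\[
\Big|\frac1K\sum_{j=1}^K\val_{h_j}(C)-\val_{h\beta}(C)\Big|\le\delta\qquad\text{for all }C\subseteq[T].
\]
Such a list exists by a sampling argument as in \cite{newman}: by Hoeffding's inequality, $K$ independent draws fail with probability at most $2^{T+1}e^{-2T}<1$.

Put $\gamma_r=1/3-3r\delta$, so that $\gamma_d>0$. Suppose the defenders know a history $h$ of $r<d$ rounds with $\mathrm{gap}(h)\ge\gamma_r$. For each $\beta$, they use the list for $(h,\beta)$ to form the subsets
\[
X_\beta=\{(j,k):k\delta\le\val_{h_j}(P^1)\},\quad
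Y_\beta=\{(j,k):k\delta\le\val_{h_j}(\overline{P^2})+\gamma_{r+1}\}
\]
of $[K]\times[20d]$. Defender 1 knows $X_\beta$, and defender 2 knows $Y_\beta$.

The difference between the values of two matrix games is at most the largest difference between corresponding entries. So some $\beta$ has $\val_{h\beta}(P^1)-\val_{h\beta}(\overline{P^2})\ge\gamma_r$. For this $\beta$, sampling loses at most $2\delta$ and rounding loses less than $\delta$, so
\[
|X_\beta|-|Y_\beta|>\frac K\delta\,(\gamma_r-3\delta-\gamma_{r+1})=0.
\]
The defenders exchange all eight cardinalities, take the first $\beta$ with $|X_\beta|>|Y_\beta|$, and find $(j,k)\in X_\beta\setminus Y_\beta$ by Lemma~\ref{lem:larger}. Then $\mathrm{gap}(h_j)>\gamma_{r+1}$. This step costs $O(\log(dK))=O(\log T)$ bits, and $d$ steps reach a final history. \done
\end{proof}

\subsection{Proof of Lemma~\ref{lem:miss}}
\begin{proof}
Let $r_1=|X|$, and choose $r_2$ with $(1+\eps)b<r_2<a/(1+\eps)$. Every set of targets that contains $X'$ has fractional cover number exactly $|X|$. Indeed, a schedule covers one element of $X'$, and $|X|$ schedules suffice to cover all targets. For inputs $A,Z\subseteq X$ we therefore have
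\[
M^1(\overline A)=M^1(\overline Z)=1,\qquad M^2(A)\le r_2/a,\qquad M^2(Z)\ge r_2/b.
\]
So $A$ is forcible for defender 1, and $\overline Z$ is forcible for defender 2. The parties choose rankings that list $A$ and $\overline Z$ first, respectively. By Lemma~\ref{lem:targets}, every $\eps$-NSE target lies in $A\setminus Z$. \done
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}
We use a bipartite graph whose two sides are called \textit{pigeons} and \textit{holes}. For a set $J$ of pigeons, $\partial J$ denotes the set of holes with exactly one neighbor in $J$.

\begin{lemma}\label{lem:expander}
For every $\kappa\ge1$ there are $d$ and $\gamma>0$ with the following property. For arbitrarily large $n$, there is a graph with $n$ holes, more than $\kappa n$ pigeons and all degrees between $1$ and $d$, such that $|\partial J|\ge|J|$ whenever $|J|\le\gamma n$.
\end{lemma}
\begin{proof}
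Let $\rho>2\kappa$ be a power of two. We use the existence of constant-degree lossless expanders \cite{crvw}: there are $d_0\ge2$ and $\gamma_0>0$, and arbitrarily large graphs with $n_0$ holes and $\rho n_0$ pigeons of degree $d_0$, in which every set $J$ of at most $\gamma_0n_0$ pigeons has at least $\frac34d_0|J|$ neighbors. Counting edges gives $|\partial J|\ge d_0|J|/2\ge|J|$. Delete isolated holes, and split every other hole into as few holes of degree at most $\rho d_0$ as possible. This leaves $n\le2n_0$ holes and does not decrease any $|\partial J|$. Take $d=\rho d_0$ and $\gamma=\gamma_0/2$. \done
\end{proof}

Fix such a graph with $\kappa=(1+\eps)^2$ and $n$ large, and let $s=\lfloor\gamma n\rfloor$. Give each hole $d$ variables with values $\pm1$, so that there are $m=dn$ variables in all. For each hole, fix a map from the assignments of its variables onto its neighbors. Under an assignment $z\in\{\pm1\}^m$, each hole thus \textit{selects} a neighbor. A pigeon is \textit{housed} if some hole selects it. The next lemma uses the method of \cite{ar}.

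\begin{lemma}\label{lem:design}
There is a function $G:\{\pm1\}^m\to\mathbb R$ with $\sum_zG(z)=1$ and the following property. Let $p$ be a pigeon, and let $S$ be a set of at most $s/2$ holes that contains its neighbors. If $f$ depends only on the variables of $S$ and vanishes whenever $p$ is housed, then $\sum_zG(z)f(z)=0$.
\end{lemma}
\begin{proof}
Let $S$ be a set of at most $s/2$ holes. Call a set $J$ of pigeons \textit{$S$-tight} if $|J|\le s$ and $\partial J\subseteq S$. By expansion, an $S$-tight set has at most $|S|\le s/2$ elements. Since $\partial(J\cup J')\subseteq\partial J\cup\partial J'$, the union of two $S$-tight sets is $S$-tight. So there is a largest one, which we call $\cl(S)$. It is monotone in $S$, and $\cl(\emptyset)=\emptyset$.

Fix a monomial order on $\mathbb R[z_1,\dots,z_m]$. Let $\mathcal I_J$ be the ideal of polynomials that vanish on all assignments housing every pigeon of $J$. A monomial is \textit{$J$-standard} if it is not the leading monomial of a member of $\mathcal I_J$. Every polynomial $f$ is congruent modulo $\mathcal I_J$ to a unique linear combination $\pi_J(f)$ of $J$-standard monomials, and $\pi_J$ is linear. Divisors of $J$-standard monomials are $J$-standard, and $J$-standard monomials are $J'$-standard for all $J'\subseteq J$.

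Let $\mu$ be a monomial, let $S(\mu)$ be the set of holes whose variables occur in it, and suppose $|S(\mu)|\le s/2$. We claim that
\begin{equation}\label{eq:closure}
\pi_J(\mu)=\pi_{\cl(S(\mu))}(\mu)\qquad\text{whenever }\cl(S(\mu))\subseteq J\text{ and }|J|\le s.
\end{equation}
We use induction on $|J|$. If $J\ne\cl(S(\mu))$, then $J$ is not $S(\mu)$-tight. So some hole $h\notin S(\mu)$ has a unique neighbor $p$ in $J$. We have $p\notin\cl(S(\mu))$, since otherwise $h\in\partial\,\cl(S(\mu))\subseteq S(\mu)$. Put $J'=J\setminus\{p\}$, and obtain $g$ from $\pi_J(\mu)$ by fixing the variables of $h$ to values that select $p$.

This substitution turns any assignment that houses $J'$ into one that houses $J$, and it does not affect $\mu$. Hence $\mu-g\in\mathcal I_{J'}\subseteq\mathcal I_J$. The monomials of $g$ divide those of $\pi_J(\mu)$, so they are both $J$-standard and $J'$-standard. By uniqueness, $\pi_J(\mu)=g=\pi_{J'}(\mu)$. This proves \eqref{eq:closure}.

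Define a linear functional $\Lambda$ on multilinear polynomials as follows. If $|S(\mu)|\le s/2$, let $\Lambda(\mu)$ be the constant term of $\pi_{\cl(S(\mu))}(\mu)$. Otherwise let $\Lambda(\mu)=0$. Multilinear polynomials correspond exactly to functions on $\{\pm1\}^m$, so $\Lambda(f)=\sum_zG(z)f(z)$ for some $G$. Since $\pi_\emptyset(1)=1$, we have $\sum_zG(z)=1$.

Finally, take $p$, $S$ and $f$ as in the statement, and let $J=\cl(S)$. The set $\{p\}$ is $S$-tight, so $p\in J$ and $f\in\mathcal I_J$. Applying \eqref{eq:closure} to each monomial of $f$ shows that $\Lambda(f)$ is the constant term of $\pi_J(f)=0$. \done
\end{proof}

\begin{proof}[of Theorem~\ref{thm:det}]
Let $r=\lfloor s/2\rfloor-d$. For large $n$ we have $r\ge\gamma n/3$, so there is an integer $q$, independent of $n$, with $q^r\ge4^m$.

\smallskip\noindent\textit{The schedules.}
The first party will hold pointers $x\in[q]^m$, and the second a table $y\in\{\pm1\}^{m\times q}$. Together they define the assignment $z_k=y_{k,x_k}$. Let $I(p)$ be the set of variables of the holes adjacent to pigeon $p$. In the manner of \cite{fglss}, the ground set consists of local views:
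\[
X=\{(p,\alpha):\ p\text{ a pigeon},\ \alpha\in[q]^{I(p)}\}.
\]
For a hole $h$ and a table $y$, let $F_{h,y}$ consist of the pairs $(p,\alpha)$ such that $p$ is adjacent to $h$, and $h$ selects $p$ when each of its variables $k$ takes the value $y_{k,\alpha_k}$. Let $\mathcal F$ be the family of these sets. Its union is $X$, because every hole can select each of its neighbors. The set $F_{h,y}$ depends on only $d$ rows of $y$. Hence $|\mathcal F|\le n2^{dq}$, each member has at most $dq^{d^2}$ elements, and $n\le|X|\le dnq^{d^2}$.

Let $A_x=\{(p,x|_{I(p)}):p\text{ a pigeon}\}$ and $Z_y=\bigcup_hF_{h,y}$. A hole selects one pigeon under any assignment, so every member of $\mathcal F$ meets $A_x$ in one element. Thus $(A_x,Z_y)$ is an input of $\textsc{Miss}(\mathcal F,a,n)$, where $a>(1+\eps)^2n$ is the number of pigeons. If $(p,\alpha)$ is a valid answer, then $x|_{I(p)}=\alpha$ and $z$ does not house $p$.

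\smallskip\noindent\textit{A matrix of full rank.}
Let $\Phi$ be the multilinear polynomial of the function $G(z)\prod_{k=1}^mz_k$. Its coefficient on $\prod_kz_k$ is $2^{-m}\sum_zG(z)\ne0$. Define the real matrix
\[
\mathbf B[x,y]=\Phi(y_{1,x_1},\dots,y_{m,x_m}).
\]
As a multilinear polynomial in $y$, row $x$ contains the monomial $\prod_ky_{k,x_k}$, and no other row does. So $\mathbf B$ has rank $q^m$.

\smallskip\noindent\textit{Rectangles of small rank.}
Consider a rectangle of inputs on which a single answer $(p,\alpha)$ is valid. Split its columns according to the vector $\beta=(y_{k,\alpha_k})_{k\in I(p)}$. Every $\beta$ that occurs leaves $p$ unhoused. On the part belonging to $\beta$, the entries are given by the polynomial $\Phi_\beta$ obtained from $\Phi$ by fixing the variables $I(p)$ to $\beta$.

Let $K\subseteq[m]\setminus I(p)$. The coefficient of $\Phi_\beta$ on the product of all variables outside $I(p)\cup K$ is a multiple of
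\[
\sum_{z:\ z|_{I(p)}=\beta}G(z)\prod_{k\in K}z_k .
\]
By Lemma~\ref{lem:design}, this is zero if $|K|\le r$. So $\Phi_\beta$ has degree at most $m-r$. Each of its at most $2^{m-|I(p)|}$ monomials therefore contributes a matrix with at most $q^{m-r}$ distinct rows. Summing over the at most $2^{|I(p)|}$ values of $\beta$, the rank of $\mathbf B$ on the rectangle is at most $2^mq^{m-r}\le2^{-m}q^m$.

A deterministic protocol with $D$ bits partitions $\mathbf B$ into at most $2^D$ such rectangles. Rank is subadditive, so $D\ge m$. Lemma~\ref{lem:miss} now gives a shared system with $T=2|X|=\Theta(m)$, with $O(T^2)$ schedules of size $O(1)$, and with $D_\eps\ge m$. The bound $D_\eps=O(T)$ holds in every system, and the bound on $N_\eps$ follows from Theorem~\ref{thm:neg}. \done
\end{proof}

\subsection{Proof of Theorem~\ref{thm:randlb}}
Let $H$ be a bipartite graph with $n$ vertices on each side. In the \textit{edge problem} on $H$, one party holds a perfect matching $\mathcal M$ and the other a set $I$ of $n+1$ vertices. They must find an edge of $\mathcal M$ with both ends in $I$. We call an edge of $\mathcal M$ \textit{full}, \textit{empty}, \textit{left} or \textit{right} according to whether $I$ contains both of its ends, neither, only the left one or only the right one. The case $k=0$ of the next lemma is in essence the bound of \cite{rw}.

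\begin{lemma}\label{lem:edge}
Let $k\ge0$, $\ell=2k+3$ and $q\ge20\ell$ be integers. There is a bipartite graph without isolated vertices, with $n=q\ell2^{k+2}$ vertices on each side and at most $32qn$ edges, whose edge problem has randomized communication complexity $\Omega(n/\ell)$.
\end{lemma}
\begin{proof}
\textit{The graph.}
A \textit{site} is a pair $(j,w)$ with level $j\in\{0,\dots,\ell\}$ and $w\in\{0,1\}^k$. For every $j\in[\ell]$ and every word of $k+1$ bits there is a \textit{link} of level $j$. It joins the site of level $j-1$ named by the first $k$ bits to the site of level $j$ named by the last $k$ bits. The consecutive windows of a uniformly random word of $k+\ell$ bits define a \textit{random walk}, which uses one link of each level. Each of these links is uniform within its level, and the first and last are independent.

A site meets $\Delta\in\{2,4\}$ links. Replace it by a cloud of $2q\Delta$ vertices, and join two clouds completely when their sites are linked. The even levels form the left side. There are $\ell2^{k+1}$ links, so each side has $n$ vertices. All degrees are at most $32q$.

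\smallskip\noindent\textit{The reduction.}
Let $\nu=\lfloor2^kq/4\rfloor=\Theta(n/\ell)$. Suppose two parties hold $x,y\in\{0,1\}^\nu$, and at most one index $i$ has $x_i=y_i=1$. Deciding whether there is one takes $\Omega(\nu)$ bits, even with public coins \cite{ks,razdisj}.

The parties publicly draw random walks $W_1,\dots,W_\nu$, a uniform link $g$ of level 1, and a uniform $\xi_e\in[q]$ for each link $e$, all independently. They abort if some link lies on at least $q$ walks. The expected number of walks on a link is at most $q/8$. By a Chernoff bound, they abort with probability at most $\ell2^{k+1}2^{-q}\le1/20$.

For each $i$ they create a cycle $u_0u_1\cdots u_\ell u'_{\ell-1}\cdots u'_1u_0$ on new vertices, where $u_j$ and $u_j'$ belong to the site of $W_i$ at level $j$. Number its edges from $1$ to $2\ell$, starting with $u_0u_1$.
\begin{enumerate}
\item The first party puts the odd-numbered edges into $\mathcal M$ if $x_i=1$, and the even-numbered edges otherwise. Edges $j$ and $2\ell+1-j$ lie over the same link, so either choice places one edge over each link of $W_i$.
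\item The second party puts the left vertices of the cycle into $I$. If $y_i=1$, it then reverses the membership of $u_1,\dots,u_{\ell-1}$.
\end{enumerate}
Only edges $1$ and $\ell$ have exactly one end among $u_1,\dots,u_{\ell-1}$, and both are odd-numbered. So all matched edges of the cycle are left or right unless $x_i=y_i=1$. In that case edge $1$ is full, edge $\ell$ is empty, and the other matched edges are left or right.

Next the parties add one \textit{planted} full edge over $g$, on new vertices. Each link now carries at most $q$ matched edges. They add further matched edges on new vertices until each link $e$ carries $2q$, making $\xi_e$ of the added edges left and the others right. Each site now has as many vertices as its cloud. They identify these with the cloud by a public uniformly random bijection, independently at each site.

This produces an input of the edge problem without communication. The parties run the given protocol on it. With two more bits they test whether its output is a full edge other than the planted one, and they report an intersection exactly in that case. If there is no intersection, they never report one.

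\smallskip\noindent\textit{The planted edge is hidden.}
Suppose $x_i=y_i=1$, and let $g'$ and $g''$ be the first and last links of $W_i$. For a vector $\mathbf a$ indexed by the links, define an experiment $\mathcal E(g,g',g'',\mathbf a)$ as follows. Place a first marked full edge over $g$, a second marked full edge over $g'$, an empty edge over $g''$, and $a_e$ left edges over each link $e$. Fail if some link now carries more than $2q$ edges. Otherwise fill every link up to $2q$ with right edges, and label the vertices by random bijections as above.

These counts determine the unlabeled input up to an isomorphism that preserves sites. So, unless it aborts, the reduction samples from $\mathcal E(g,g',g'',\xi+\mathbf b+\mathbf b')$. Here $\mathbf b'$ counts the left edges of cycle $i$, and $\mathbf b$ counts those of the other cycles. We compare this with the \textit{ideal} experiment $\mathcal E(g,g',g'',\xi+\mathbf b)$, which ignores the rule for aborting.

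Given $g$ and the walks, the total variation distance between $\xi+\mathbf b'$ and $\xi$ is at most $\sum_eb'_e/q\le\ell/q\le1/20$. Including aborts, the reduction is within distance $1/10$ of the ideal experiment. The ideal experiment fails only when the reduction would abort. Moreover, $g$ and $g'$ are independent uniform links of level 1, and the pair is independent of $(g'',\xi+\mathbf b)$. So exchanging the two marks preserves the ideal distribution.

The protocol does not see the marks, and the marked edges are the only full ones. In the ideal experiment it therefore outputs the second marked edge with probability at least $\frac12\cdot\frac23\cdot\frac{19}{20}$. In the reduction, it does so with probability at least $\frac{19}{60}-\frac1{10}>\frac15$. A constant number of repetitions thus decides whether $x$ and $y$ intersect. \done
\end{proof}

\begin{proof}[of Theorem~\ref{thm:randlb}]
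(i) Apply Lemma~\ref{lem:edge} with $k=0$ and $q=\lfloor1/(36\eps)\rfloor$, so that $n=12q\le1/(3\eps)$. Let $X$ be the edge set of the graph. For each vertex, let $\mathcal F$ contain the set of edges at that vertex. Take $A=\mathcal M$, and let $Z$ be the set of edges that meet the $n-1$ vertices outside $I$. Then $A\setminus Z$ is the set of full edges, so the edge problem reduces to $\textsc{Miss}(\mathcal F,n,n-1)$. Since $(1+\eps)^2\le1+3\eps<n/(n-1)$, Lemma~\ref{lem:miss} applies. It gives $T\le2n^2$ and $R_\eps=\Omega(n)=\Omega(1/\eps)$.

(ii) Apply Lemma~\ref{lem:edge} with large $k$ and $q=20\ell$, and let $E$ be the edge set of the graph $H$. We build a network with three layers. The first layer contains the left vertices of $H$, and the third contains its right vertices. For each edge $e=uv$, with $u$ on the left, add five new vertices and the three paths
\[
s_e\,o_e\,f_e,\qquad u\,o'_e\,f_e,\qquad s_e\,o''_e\,v .
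\]
Each middle vertex lies on one path, so these are all the paths through the network. Let $\mathcal F$ be this family, and let $X$ be the set of all $2n+5|E|$ vertices.

The holder of $I$ forms $A$ from $I$ by adding one vertex for each edge $e=uv$. It adds $f_e$ if $u\notin I$, adds $s_e$ if $u\in I$ and $v\notin I$, and adds $o_e$ if $u,v\in I$. Then $|A|=|E|+n+1$, and no path contains two elements of $A$. The holder of $\mathcal M$ forms $Z$ from the last two paths of each $e\in\mathcal M$ and the first path of each other edge. This uses $|E|+n$ paths. The set $A\setminus Z$ consists of the vertices $o_e$ for which $e$ is full.

Lemma~\ref{lem:miss} with $\eps=0$ adds $X'$ as a fourth layer, completely joined to the third. The resulting network has $n\le T=O(\ell n)$ and $\ell=O(\log T)$. Hence $R_0=\Omega(n/\ell)=\Omega(T/\log^2T)$. \done
\end{proof}

\subsection{Proof of Theorem~\ref{thm:easy}}
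\begin{proof}
Since $R_\eps,N_\eps\le D_\eps\le D_0$, it suffices to bound $D_0$. In a shared system with $\eps=0$, condition \eqref{eq:force} gives
\begin{equation}\label{eq:shared}
r_1\,c(P^1)>r_2\,c(\overline{P^1})\qquad\text{and}\qquad r_2\,c(P^2)>r_1\,c(\overline{P^2}).
\end{equation}
In an unscheduled system $c(A)=|A|$, so $|P^i|>r_{-i}T/(r_1+r_2)$. Hence $|P^1|>|\overline{P^2}|$, and Lemma~\ref{lem:larger} finds a target in $P^1\cap P^2$.

In a corridor network, order the targets by reachability: $(\ell,y)\le(\ell',y')$ if $|y'-y|\le\ell'-\ell$. The chains of this order are the subsets of patrol paths. By Dilworth's theorem \cite{dilworth}, $c(A)$ is the size of a largest antichain in $A$. Write $(\ell,y)\lhd(\ell',y')$ if $y'-y>|\ell'-\ell|$. This relation is transitive, and the antichains are exactly the sets that it orders totally.

By \eqref{eq:shared}, we have $c(P^1)>c(\overline{P^2})$ or $c(P^2)>c(\overline{P^1})$. The defenders exchange these four integers. By symmetry, assume that $k=c(P^1)>c(Z)$, where $Z=\overline{P^2}$. Defender 1 picks $a_1\lhd\dots\lhd a_k$ in $P^1$. Call an index $j$ with $a_j\in Z$ \textit{high} if some $\lhd$-increasing sequence of $j$ elements of $Z$ ends at $a_j$, and \textit{low} otherwise. By convention, $0$ is high and $k+1$ is low.

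A high index is never immediately followed by a low one. Indeed, $1$ is not low, $k$ is not high, and a sequence ending at $a_j$ extends to $a_{j+1}$ if $a_{j+1}\in Z$. The defenders maintain a high index and a larger low index, starting with $0$ and $k+1$. Defender 1 names the target at the midpoint. Defender 2 either accepts it or reports whether its index is high or low. The two indices never become adjacent, so a target is accepted within $O(\log T)$ steps. Each step costs $O(\log T)$ bits. \done
\end{proof}

\subsection{Proof of Proposition~\ref{prop:more}}
\begin{proof}
For the upper bound, defender 2 sends $P^2$, and defender 1 names its most preferred $t\in P^2$. This target lies in $P^1$, because $P^1$ is a prefix that meets $P^2$. It is efficient, because $U^2_t\subseteq P^2$. The defenders then exchange $U^1_t$ and $U^2_t$ and use the coverage from the proof of Lemma~\ref{lem:targets}.

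(i) Divide the targets of Example~\ref{ex:plain} into $[n]$, a target $t_0$, and $n$ padding targets. Given $X,Y\subseteq[n]$, let defender 1 list $X$, then $t_0$, then the padding, and then the rest. Defender 2 does the same with $Y$. If $X\cap Y\ne\emptyset$, then $t_0$ is not efficient. Otherwise every NSE target is $t_0$ or a padding target, and $t_0$ is the only efficient one. So the task decides set disjointness, which takes $\Omega(n)$ bits \cite{ks,razdisj}.

(ii) Let $k=\lfloor T/4\rfloor$, and let $(X,Y)$ be a uniformly random pair of disjoint sets of $k$ targets. Defender 1 lists $X$ first and defender 2 lists $Y$ first, with both lists otherwise ordered by index. Let $C^i$ be the set of the $n$ targets best covered by $v^i$, with ties broken by index.

Suppose $(v^1,v^2,t)$ is an NSE and $t\notin X$, so that $X\subseteq U^1_t$. Let $h$ be the minimum of $v^2$ on $U^1_t$. If at least $n+1$ targets had $v^2(j)\ge h$, then $h\le1/(n+1)$ and at most $n$ targets would lie below $h$. Since $nh<1$, defender 1 could raise every target outside $U^1_t$ strictly above $h$, which is a profitable deviation. So at most $n$ targets have $v^2(j)\ge h$, and $X\subseteq C^2$. In the same way, $t\notin Y$ implies $Y\subseteq C^1$. As $X$ and $Y$ are disjoint, one of the two inclusions holds whenever the protocol succeeds.

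Fix the coins of a protocol with $b$ bits so that it succeeds with probability at least $2/3$ over $(X,Y)$. Given $Y$, there are at most $2^b$ possible sets $C^2$. Each contains $X$ with probability at most $(n/(T-k))^k\le(2/3)^k$. The same holds with the roles exchanged. Hence $2/3\le2^{b+1}(2/3)^k$, and $b=\Omega(T)$. \done
\end{proof}

\end{document}
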